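# A SHORT PROOF OF THE POTRA–PTÁK THEOREM ON A DOUBLE STEP SECANT METHOD

Claude

*Autonomous unpublished manuscript*

Convergence theorems of Kantorovich type are usually proved by comparison. A scalar process is set up in advance and shown to converge, and one checks by induction that its steps dominate those of the given iteration. In this note we show that the double step secant method needs no such comparison to establish its convergence, and that its sharp error estimates can be read off afterwards from one inequality.

For a mapping $f$ between Banach spaces, with divided differences $[u,v;f]$ (see Section 1), the method is

$$y_{n+1}=y_n-[y_n,x_n;f]^{-1}f(y_n),\tag{1}$$

$$x_{n+1}=y_{n+1}-[y_n,x_n;f]^{-1}f(y_{n+1}).\tag{2}$$

Its order $1+\sqrt2$ near a simple root goes back to Schmidt and Schwetlick [10], and Laasonen [4] gave convergence conditions involving only the initial data. For divided differences satisfying a Lipschitz condition, Potra and Pták [7, Theorem 3.2] proved convergence under an optimal condition on these data, with sharp a priori and a posteriori estimates. Their proof builds on [6]. It uses an induction theorem for families of sets with several parameters, a system of functional equations for the rate of convergence, and a restart of the process for the a posteriori estimates. That approach is carried further in [8] and [9]. For Newton's method, bounds of the same kind have also been derived from majorizing sequences [12], and short majorant proofs of convergence are given in [5] and [3].

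We prove the theorem of Potra and Pták with the same hypotheses and the same conclusions. Join the points $x_0,y_1,x_1,y_2,\dots$ by a polygonal path, and let $\rho$ be a suitable constant minus the length travelled so far. After $f$ has been normalized to a mapping $g$, the quantity

$$\rho^2-|g|$$

never decreases along the path. This takes one subtraction, the same for (1) and for (2). It shows that the path has finite length and bounds the remaining length by the residual. All the error estimates follow from that bound. No induction theorem, family of sets, majorizing sequence or restart is used. The rate of convergence of [7] appears only at the end, because the estimates are expressed in terms of it.

The closest argument known to us is that of Ferreira and Svaiter [3] for Newton's method. They bound the residual by a quadratic evaluated along the scalar Newton sequence. We evaluate the quadratic at the length actually travelled, and this produces the monotone quantity, which we have not met in the literature. Bounding the length of an orbit by the decrease of a function is the idea of Caristi's theorem [1]. The normalization is the usual affine invariant one [2]. The functions of Section 3 and the form of the remainder estimate are taken from [7]. None of the results of these papers is assumed in the proofs.

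**Some notations.** Norms of vectors and operators are written $|\cdot|$, and $U(x_0,m)$ is the closed ball with centre $x_0$ and radius $m>0$. For an invertible bounded operator $A$ we put $d(A)=|A^{-1}|^{-1}$. We use one standard fact, a consequence of the Neumann series: if $A$ is an operator on a Banach space and $|A-kI|\le k-K$ with $0<K\le k$, then $A$ is invertible and $|Aw|\ge K|w|$ for all $w$.

## 1. Divided differences.

The notion is due to Schröder [11]; we use it as in [7]. Let $E,F$ be Banach spaces, $U$ a closed ball in $E$, and $f:U\to F$.

**Definition.** A *divided difference of $f$ with Lipschitz constant $H$* is a family of bounded linear operators $[u,v;f]:E\to F$, indexed by pairs of distinct points of $U$, such that

$$[u,v;f](u-v)=f(u)-f(v),\tag{3}$$

$$\big|[u,v;f]-[u',v';f]\big|\le H\big(|u-u'|+|v-v'|\big).\tag{4}$$

By (4) the family extends continuously to the pairs with $u=v$, and (3) and (4) remain valid. We always use this extension. The family is bounded, so $f$ is continuous by (3).

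## 2. The length of the path.

It costs nothing to allow the divided difference used at each step to be taken at any two points already constructed.

**2.1. Lemma.** *Let $U=U(z_1,m)\subset E$ and $z_0\in U$. Let $g:U\to E$ have a divided difference with Lipschitz constant $1$ such that $[z_0,z_1;g]=kI$. Suppose that the numbers $t>0$ and $a\ge0$ satisfy*

$$|z_0-z_1|+2t\le k,\qquad |g(z_1)|\le t^2-a^2,\qquad t-a\le m.\tag{5}$$

*For each $j\ge1$ choose indices $i=i(j)$ and $l=l(j)$ with $0\le i\le j$ and $1\le l\le j$. Then the process*

$$z_{j+1}=z_j-[z_i,z_l;g]^{-1}g(z_j),\qquad j\ge1,\tag{6}$$

*is well defined, stays in $U$, and converges to a root $x^*$ of $g$. The remaining lengths $L_j=\sum_{\nu\ge j}|z_\nu-z_{\nu+1}|$ satisfy $|z_j-x^*|\le L_j$, $L_1\le t-a$ and, for $j\ge1$,*

$$L_j(L_j+2a)\le|g(z_j)|,\tag{7}$$

$$|g(z_{j+1})|\le(L_i+L_l-L_j-L_{j+1})(L_j-L_{j+1}).\tag{8}$$

**Proof.** Put $\rho_0=t+|z_0-z_1|$ and, as far as the points are defined, $\rho_{j+1}=\rho_j-|z_j-z_{j+1}|$. Then $\rho_1=t$, $\rho_0+\rho_1\le k$, and

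$$|z_\mu-z_\nu|\le\rho_\mu-\rho_\nu\qquad(\mu\le\nu).\tag{9}$$

Suppose that $z_0,\dots,z_j\in U$ have been constructed and that

$$\rho_j>0,\qquad \rho_j^2-|g(z_j)|\ge a^2.\tag{10}$$

For $j=1$ this holds by (5). Let $A=[z_i,z_l;g]$ and $K=\rho_i+\rho_l$, so that $2\rho_j\le K\le k$. By (4) and (9),

$$|A-kI|\le(\rho_0-\rho_i)+(\rho_1-\rho_l)\le k-K.$$

Hence $A$ is invertible, $z_{j+1}$ is defined, and

$$|g(z_j)|\ge K(\rho_j-\rho_{j+1}).\tag{11}$$

With (10) and $K\ge2\rho_j$ this gives $\rho_{j+1}\ge(\rho_j^2+a^2)/(2\rho_j)$, a number which is positive and at least $a$. Thus $|z_{j+1}-z_1|\le t-a\le m$, and $z_{j+1}\in U$.

By (3) and (6) we have $g(z_{j+1})=([z_j,z_{j+1};g]-A)(z_{j+1}-z_j)$. Therefore, by (4) and (9),

$$|g(z_{j+1})|\le(K-\rho_j-\rho_{j+1})(\rho_j-\rho_{j+1}).\tag{12}$$

When (12) is subtracted from (11), $K$ cancels, and we obtain

$$\rho_{j+1}^2-|g(z_{j+1})|\ \ge\ \rho_j^2-|g(z_j)|.\tag{13}$$

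So (10) holds for $j+1$, and the process continues indefinitely.

The numbers $\rho_j$ decrease to a limit $\rho\ge a$, and $L_j=\rho_j-\rho$. In particular $L_1\le t-a$, and $z_j$ converges to a point $x^*\in U$ with $|z_j-x^*|\le L_j$. Inequality (12) is (8). It shows that $g(z_j)\to0$, whence $g(x^*)=0$. Finally, the nondecreasing sequence in (13) tends to $\rho^2$, so

$$|g(z_j)|\ge\rho_j^2-\rho^2=L_j(L_j+2\rho)\ge L_j(L_j+2a).\qquad\blacksquare$$

## 3. Convergence of the process.

Fix $a\ge0$. The estimates are stated in terms of the following functions of $q,r\ge0$:

$$\beta=\big(r(q+r)+a^2\big)^{1/2}-a,\qquad \sigma_1=\beta+q+r,\qquad \sigma_2=\beta+r,\tag{14}$$

$$\omega_1=\frac{r(q+r)}{q+2r+2(\beta+a)},\qquad \omega_2=\omega_1\,\frac{q+2r+\omega_1}{2(\beta+a)-\omega_1}.\tag{15}$$

We write $\omega=(\omega_1,\omega_2)$, and $\omega^{(n)}$ for its $n$th iterate. We shall also use

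$$\Phi(L,M)=\frac{L(M-L)}{M+2a}=L-\frac{L(L+2a)}{M+2a},\qquad 0\le2L\le M.\tag{16}$$

A quotient $0/0$, possible only when $a=0$, is read as $0$. The first expression in (16) shows that $\Phi$ is nondecreasing in $L$, and the second that it is nondecreasing in $M$.

**3.1. Lemma.** (a) *For $q,r>0$, the only positive root of $t^2-a^2=r(q+2t)$ is $t=a+\sigma_2(q,r)$.*

(b) *For $q,r>0$, both components of $\omega$ are positive, and $\sigma_1\circ\omega=\beta$, $\ \sigma_2\circ\omega=\beta-\omega_1$.*

(c) *For $q,r\ge0$, $\ \Phi(\sigma_2,\sigma_1+\sigma_2)=\beta$ and $\Phi(\beta,\sigma_1+\sigma_2)=\beta-\omega_1$.*

**Proof.** Put $b=\beta+a$ and $S=\sigma_1+\sigma_2=q+2r+2\beta$. The definitions say that

$$r(q+r)=b^2-a^2=\omega_1(q+2r+2b).$$

(a) The roots are $r\pm b$, and $b>r$.

(b) We have $0<\omega_1<b/2$, so $\omega_2$ and $t=b-\omega_1$ are positive. Moreover

$$t^2-a^2=\omega_1(q+2r+\omega_1)=\omega_2(\omega_1+2t).$$

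By (a), $\sigma_2\circ\omega=t-a=\beta-\omega_1$. Adding $\omega_1$ gives $\sigma_1\circ\omega=\beta$.

(c) This follows from

$$\sigma_2(S-\sigma_2)=\beta(S-\beta)+r(q+r)=\beta(S+2a),\qquad r(q+r)=\omega_1(S+2a).\qquad\blacksquare$$

**3.2. Theorem** (Potra and Pták). *Let $E,F$ be Banach spaces, $U=U(x_0,m)\subset E$ and $y_0\in U$. Let $f:U\to F$ have a divided difference with Lipschitz constant $H>0$. Assume that $d_0,q_0,r_0$ are positive numbers such that*

1°. *$[y_0,x_0;f]$ is invertible and $d([y_0,x_0;f])\ge d_0$,*

2°. $|y_0-x_0|\le q_0$,

3°. $\big|[y_0,x_0;f]^{-1}f(x_0)\big|\le r_0$,

4°. $\big(r_0^{1/2}+(q_0+r_0)^{1/2}\big)^2\le d_0/H$,

5°. $m\ge\sigma_2(q_0,r_0)$,

*where the functions* (14), (15) *are formed with*

$$a=\frac1{2H}\big(d_0^2+H^2q_0^2-2d_0H(q_0+2r_0)\big)^{1/2}.\tag{17}$$

*Then the process* (1), (2) *is well defined, and $x_n$ and $y_n$ converge to the same root $x^*$ of $f$. For $n\ge0$,*

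6°. $|x_0-x^*|\le\sigma_2(q_0,r_0)$,

7°. $|y_n-x^*|\le\sigma_1(\omega^{(n)}(q_0,r_0))$,

8°. $|x_n-x^*|\le\sigma_2(\omega^{(n)}(q_0,r_0))$.

*For $n\ge1$, with $q=|y_{n-1}-x_{n-1}|$ and $r=|x_{n-1}-y_n|$,*

9°. $|y_n-x^*|\le\beta(q,r)$,

10°. $|x_n-x^*|\le\beta(q,r)-\omega_1(q,r)$.

(In our copy of [7] the first term of 10° reads $\beta(q,q)$. This is a misprint: the proof there gives $\beta(q,r)$, and $\beta(q,q)-\omega_1(q,r)$ is negative when $q=0<r$.)

**Proof.** Put $k=d_0/H$ and $t=(k-q_0)/2$. Condition 4° says that $k^{1/2}-r_0^{1/2}\ge(q_0+r_0)^{1/2}$, and squaring gives $t\ge(kr_0)^{1/2}>0$. Formula (17) reads $a=(t^2-kr_0)^{1/2}$, so $a$ is real. Since $t^2-a^2=kr_0=r_0(q_0+2t)$, Lemma 3.1(a) gives $t-a=\sigma_2(q_0,r_0)$.

Multiply $f$ and its divided differences by $k[y_0,x_0;f]^{-1}$, and call the new mapping $g$. This changes neither the roots nor the process. By 1° the new divided difference has Lipschitz constant $1$, and $[y_0,x_0;g]=kI$. By 2°, 3° and 5°, conditions (5) hold for $z_0=y_0$, $z_1=x_0$. By (3), formula (1) may be written

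$$y_{n+1}=x_n-[y_n,x_n;g]^{-1}g(x_n).$$

Thus $y_0,x_0,y_1,x_1,\dots$ is the process (6) with $(i,l)=(2n,2n+1)$ for $j=2n+1$ and $j=2n+2$. By Lemma 2.1 it is well defined and converges to a root $x^*$.

We prove the estimates for the remaining lengths $Y_n=L_{2n}\ge|y_n-x^*|$ and $X_n=L_{2n+1}\ge|x_n-x^*|$. To begin with,

$$X_0\le t-a=\sigma_2(q_0,r_0),\qquad Y_0\le X_0+q_0\le\sigma_1(q_0,r_0),\tag{18}$$

which contains 6°. For $j=2n+1,\,2n+2$ and $M=Y_n+X_n$, inequalities (7) and (8) give

$$L_{j+1}(L_{j+1}+2a)\le(M-L_j-L_{j+1})(L_j-L_{j+1}).\tag{19}$$

After cancelling $L_{j+1}^2$ this becomes $L_{j+1}\le\Phi(L_j,M)$. That is, $Y_{n+1}\le\Phi(X_n,M)$ and $X_{n+1}\le\Phi(Y_{n+1},M)$. By the monotonicity of $\Phi$ and Lemma 3.1(c), we have for any $q,r\ge0$

$$Y_n\le\sigma_1,\quad X_n\le\sigma_2\qquad\Longrightarrow\qquad Y_{n+1}\le\beta,\quad X_{n+1}\le\beta-\omega_1,\tag{20}$$

all four functions being evaluated at $(q,r)$.

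Take first $(q,r)=\omega^{(n)}(q_0,r_0)$. Then (18), (20) and Lemma 3.1(b) give 7° and 8° by induction.

Take next $q=|y_n-x_n|=Y_n-X_n$ and $r=|x_n-y_{n+1}|=X_n-Y_{n+1}$. For $j=2n+1$, inequality (19) reads $Y_{n+1}(Y_{n+1}+2a)\le(q+r)r$. Hence $Y_{n+1}\le\beta(q,r)$, which is 9° for the index $n+1$. Adding $q+r$ and $r$ to this inequality gives the premises of (20), and 10° follows. $\blacksquare$

For completeness we add the uniqueness statement of [7], with essentially the argument given there.

**3.3. Uniqueness Theorem.** *Under the hypotheses of Theorem 3.2, any root $z\in U$ of $f$ with $|z-x_0|<\sigma_2(q_0,r_0)+2a$ equals $x^*$.*

**Proof.** By (4) and (18),

$$\big|[x^*,z;g]-kI\big|\le|x^*-y_0|+|z-x_0|<(q_0+t-a)+(t+a)=k.$$

So $[x^*,z;g]$ is invertible, and by (3) it annihilates $x^*-z$. $\blacksquare$

## 4. Sharpness and scope.

Potra and Pták showed [7, Propositions 4.1 and 4.2] that Theorem 3.2 cannot be improved in terms of $d_0,H,q_0,r_0$. If 4° fails, some real function satisfies the Lipschitz condition and 1°–3° but has no root. If 4° holds, the estimates are attained by $f(x)=H(x^2-a^2)$ with $x_0=t$ and $y_0=t+q_0$.

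The second example explains the choice of the monotone quantity. There $g(x)=x^2-a^2$, the iterates decrease to $a$, and $\rho_j=z_j$. Thus $\rho_j^2-|g(z_j)|$ is constantly equal to $a^2$. Inequality (13) says that in every other case this quantity can only grow.

Since the indices in Lemma 2.1 were arbitrary, the same proof yields the following.

**4.1. Proposition.** *Assume the hypotheses of Theorem 3.2, and put $z_0=y_0$, $z_1=x_0$. Every process*

$$z_{j+1}=z_j-[z_{i(j)},z_{l(j)};f]^{-1}f(z_j),\qquad 0\le i(j)\le j,\quad 1\le l(j)\le j,$$

*is well defined and converges to a root $x^*$ of $f$, and for $j\ge1$*

$$|z_j-x^*|\le\Big(a^2+\frac{d_0}{H}\,\big|[y_0,x_0;f]^{-1}f(z_j)\big|\Big)^{1/2}-a.$$

**Proof.** Apply Lemma 2.1 to the mapping $g$ from the proof of Theorem 3.2, and solve (7) for $L_j$. $\blacksquare$

This includes the secant method, $(i,l)=(j-1,j)$, and the variants in which one divided difference is kept for several steps. Such processes are treated by nondiscrete induction in [6], [8] and [9].
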